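\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\let\hat\widehat
\newcommand\R{\mathbb{R}}
\newcommand\E{\mathbb{E}}
\newcommand\bP{\mathbb{P}}
\newcommand\K{\mathbb{K}}
\newcommand\cM{\mathcal{M}}
\newcommand\cR{\mathcal{R}}
\newcommand\cZ{\mathcal{Z}}
\newcommand\BC{\mathbf{BC}}
\newcommand\mode{{\sf Mode}}
\newcommand\ridge{{\sf Ridge}}
\newcommand\norm[1]{\|#1\|}
\newcommand\eps{\varepsilon}
\title{A Short Proof of the Rates for\\ Generalized Mode and Ridge Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The modes and ridges of a weighted density can be estimated by those of a weighted kernel estimator. Chen, Genovese and Wasserman stated rates of convergence for these estimators in Hausdorff distance. We give a short, self-contained proof of both rates. We write the ridge equation without eigenvectors, and one application of Brouwer's theorem then gives both halves of the Hausdorff bound. The proof uses no gradient flow, no Davis--Kahan theorem and no convergence of third derivatives. The original hypotheses need repair: they must be restricted to a compact region, the $h^2$ bias for ridges does not follow from three derivatives, and one constant is valid exactly when $d\le 3$. We prove that these repairs cannot be omitted.
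\end{abstract}

\section{Introduction}

Suppose we observe independent copies $(X_1,Y_1),\ldots,(X_n,Y_n)$ of a pair $(X,Y)$, where the location $X\in\R^d$ has density $p$ and the weight $Y$ is real. The function $f(x)=\E(Y\mid X=x)\,p(x)$ is called the \emph{generalized density function (GDF)}. With kernel $K$ and bandwidth $h$, it is estimated by
\[
\hat f_n(x)=\frac{1}{nh^d}\sum_{i=1}^n Y_i\,K\left(\frac{x-X_i}{h}\right).
\]

Write $g=\nabla f$ and $H=\nabla\nabla f$. Let $\lambda_1\ge\cdots\ge\lambda_d$ be the eigenvalues of $H$, with orthonormal eigenvectors $v_1,\ldots,v_d$, and put $V=[v_2,\ldots,v_d]$. In a compact region $\K\subset\R^d$, the \emph{modes} and, for $d\ge2$, the \emph{ridges} \cite{Eberly,GPVW} of $f$ are
\begin{align*}
\cM=\mode(f)&=\{x\in\K:\ g(x)=0,\ \lambda_1(x)<0\},\\
\cR=\ridge(f)&=\{x\in\K:\ V(x)V(x)^Tg(x)=0,\ \lambda_2(x)<0\}.
\end{align*}
Where $\lambda_1=\lambda_2$, a condition on $V$ counts as met if some choice of eigenvectors meets it. Chen, Genovese and Wasserman \cite[Theorems 3 and 4]{CGW} give rates for the plug-in estimators
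\[
\hat\cM_n=\mode(\hat f_n),\qquad \hat\cR_n=\ridge(\hat f_n).
\]

Mode estimation is classical \cite{Romano,CGW2}, and the difficulty lies with ridges. For these, \cite{CGW} appeals to the stability theorem of \cite{GPVW}. That proof follows the integral curves of $VV^Tg$, shows that $f$ behaves quadratically along them, and compares eigenspaces by the Davis--Kahan theorem. It then repeats the analysis for the estimator, whose third derivatives must therefore converge. Later, \cite{QP} obtain the same rate under other regularity conditions, and \cite{Qiao} treats a modified ridge by a flow argument. The stability theorem of \cite{Chen} covers general zero sets when both the equations and their derivatives are close.

The closest technique to ours is that of \cite{QY}, for a manifold fitting problem. There the ridge equation is projected onto a fixed normal space and solved by contraction, which requires bounds on the estimated spectral projector and on its derivative.

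We also project onto a fixed space, but we start from the equation $Hg=\lambda_1g$, a form of the parallel vectors criterion used in visualization \cite{PR,PS}. We solve it with a right inverse and Brouwer's theorem, a classical device for equations that are merely continuous \cite{Halkin}. This combination is what shortens the proof. We differentiate only the equation for $f$, we compute its derivative only on the ridge, and we never bound the error of an estimated eigenvector.

\section{Methods}

Throughout, $\norm{\cdot}$ is the Euclidean or the operator norm. For a $C^2$ function $\phi$, let $g_\phi$, $H_\phi$ and $\lambda_j^\phi$ be its gradient, its Hessian and the ordered eigenvalues of its Hessian.

\subsection{The Ridge Equation}

Define the continuous vector field
\[
\boxed{W_\phi=(H_\phi-\lambda_1^\phi I)\,g_\phi.}
\]
It vanishes exactly where the gradient lies in the top eigenspace of the Hessian. Hence
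\[
\ridge(\phi)=\{x\in\K:\ W_\phi(x)=0,\ \lambda_2^\phi(x)<0\}.
\]

\subsection{Perturbing the Equation}

Put $\norm{\phi}_*=\sup_{\K}(\norm{g_\phi}+\norm{H_\phi})$, and suppose that $\eps=\norm{\phi-f}_*\le1$. Weyl's inequality states that $|\lambda_j^\phi-\lambda_j|\le\norm{H_\phi-H}$. Since
\[
W_\phi-W_f=(H_\phi-\lambda_1^\phi I)(g_\phi-g)+\bigl(H_\phi-H-(\lambda_1^\phi-\lambda_1)I\bigr)g,
\]
we obtain
\begin{equation}
\boxed{\sup_\K\norm{W_\phi-W_f}\le L\eps,}\qquad L=2+2\norm f_*.
\label{eq:lip}
\end{equation}
No eigengap is involved, so this bound also holds far from the ridge.

\section{Statistical Analysis}

Let $\BC^k$ denote the functions on $\R^d$ whose derivatives of orders $0,\ldots,k$ are bounded and continuous, and write $f^{(\alpha)}$ for the partial derivative with multi-index $\alpha$. We take $h=h_n\le1$ with $h\to0$, and set $f_h=\E\hat f_n$. The letters $C$ and $c$ denote positive constants that do not depend on $n$.

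\textbf{General Assumptions.}
\begin{itemize}
\item[(A1)] The weight $Y$ and the density $p$ are bounded.
\item[(A2)] $f\in\BC^3$, and $H$ is non-singular at every critical point of $f$ in $\K$.
\item[(K1)] $K\in\BC^3$ is a symmetric probability density with finite second moment, and $K^{(\alpha)}$ is square integrable for $|\alpha|\le3$.
\end{itemize}
These are the assumptions of \cite{CGW}, where $p$ is smooth with compact support. We do not need the covering number condition (K2) or the mode condition (M) of that paper.

\subsection{Error of $\hat f_n$}

The next two results are standard. To keep the argument self-contained, we prove them in Appendix~A.

\begin{thm}\label{thm:point}
Under (A1--2) and (K1), for each fixed $x$,
\[
\norm{\nabla\hat f_n(x)-g(x)}=O(h^2)+O_P\left(\sqrt{\frac1{nh^{d+2}}}\right).
\]
Moreover $\norm{f_h-f}_*=O(h)$, and $\norm{f_h-f}_*=O(h^2)$ if $f\in\BC^4$.
\end{thm}

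\begin{thm}\label{thm:unif}
Under (A1--2) and (K1), for all $n\ge3$ with $nh^d\ge\log n$,
\[
\bP\left(\norm{\hat f_n-f_h}_*>C\sqrt{\frac{\log n}{nh^{d+4}}}\right)\le\frac Cn.
\]
\end{thm}

\subsection{Recovery of Modes and Ridges}

Let $A\oplus r$ be the set of points within distance $r$ of $A$. The Hausdorff distance $d_H(A,B)$ is the infimum of those $r\ge0$ for which $A\subset B\oplus r$ and $B\subset A\oplus r$.

As in \cite{CGW}, the rates are asserted on the event that the estimator is close to $f$. For us this event is $\{\norm{\hat f_n-f}_*\le\eps_0\}$, where $\eps_0>0$ depends only on $f$ and $\K$. By Theorems~\ref{thm:point} and~\ref{thm:unif}, its probability tends to one if $nh^{d+4}/\log n\to\infty$.

\begin{thm}\label{thm:modes}
Suppose that (A1--2) and (K1) hold and that $\cM$ lies in the interior of $\K$. On the event $\norm{\hat f_n-f}_*\le\eps_0$,
\[
d_H(\hat\cM_n,\cM)=O(h^2)+O_P\left(\sqrt{\frac1{nh^{d+2}}}\right).
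\]
\end{thm}

{\sc Proof Outline.} Near a mode $a$, the estimator is strongly concave. It therefore has a single critical point there, within $C\norm{\nabla\hat f_n(a)}$ of $a$. Appendix~B gives this familiar argument in full. $\Box$

\begin{thm}\label{thm:ridges}
Suppose that (A1--2) and (K1) hold, that $\cR$ lies in the interior of $\K$, and that the following conditions hold with $c_d=d^{3/2}/\sqrt3$.
\begin{itemize}
\item[(R1)] There are $\delta>0$ and $b_1<b_2\le0$ such that, with $\beta=b_2-b_1$, every $x\in\K\cap(\cR\oplus\delta)$ satisfies
\begin{equation}
\lambda_1(x)>b_2,\qquad\lambda_2(x)<b_1,\qquad
\norm{g(x)}\max_{|\alpha|=3}|f^{(\alpha)}(x)|<\frac{\beta^2}{c_d}.
\label{eq:R1}
\end{equation}
\item[(R2)] There are $G_0,G_1>0$ such that
\[
\{x\in\K:\ \norm{V(x)V(x)^Tg(x)}_{\max}\le G_0,\ \lambda_2(x)<G_1\}\subset\cR\oplus\delta.
\]
\end{itemize}
Then every $C^2$ function $\phi$ with $\norm{\phi-f}_*\le\eps_0$ satisfies
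\begin{equation}
d_H(\ridge(\phi),\cR)\le C\norm{\phi-f}_*,
\label{eq:stab}
\end{equation}
where $C$ depends only on $f$ and $\K$. If $f\in\BC^4$, then on the event $\norm{\hat f_n-f}_*\le\eps_0$,
\[
d_H(\hat\cR_n,\cR)=O(h^2)+O_P\left(\sqrt{\frac{\log n}{nh^{d+4}}}\right).
\]
For $f\in\BC^3$ the same holds with $O(h)$ in place of $O(h^2)$.
\end{thm}

{\sc Proof Outline.} Near $a\in\cR$, the two ridges are the zero sets of $V(a)^TW_f$ and $V(a)^TW_\phi$. By \eqref{eq:lip} these maps differ by $O(\eps)$, and by (R1) the first has a surjective derivative. Brouwer's theorem then places a zero of each map within $O(\eps)$ of any zero of the other. Appendix~C gives the complete proof. $\Box$

\textbf{Comparison with the original statements.} Theorem~\ref{thm:ridges} asks only that two derivatives of $\hat f_n$ be close to those of $f$, whereas \cite{CGW} asks for three. In the other direction we have made three changes, none of which can be omitted.

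\begin{itemize}
\item[1.] \emph{The region.} Read on all of $\R^d$, the hypotheses of \cite{CGW} are never satisfied. Outside the compact support of $p$ we have $g=0$ and $H=0$, so $f$ is not a Morse function. Also, (R2) puts these points in $\cR\oplus\delta$, where (R1) demands $\lambda_2<0$. We therefore work in a compact region that has the target set in its interior.

The inequality $b_2\le0$ is not written in \cite{CGW}. It is automatic once $\K$ contains a mode, because a mode is a ridge point with $\lambda_1<0$. For regions without a mode it cannot be dropped (Example~2).

\item[2.] \emph{The bias.} The term $O(h^2)$ for ridges is claimed in \cite{CGW} for $f\in\BC^3$. This is false (Example~1).

\item[3.] \emph{The constant.} In \cite{CGW}, condition \eqref{eq:R1} has $2\sqrt d$ in place of $c_d$. For $d\le3$ we have $c_d<2\sqrt d$, so our condition is the weaker one. For every $d\ge4$ the statement with $2\sqrt d$ is false (Example~2). The theorem of \cite{GPVW} on which \cite{CGW} relies has the constant $2d^{3/2}$, which is more restrictive than ours in every dimension.
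\end{itemize}

\section{Examples}

Two examples justify these changes. They play no part in the proofs, and they are constructed in Appendix~D. Both use the Gaussian kernel and $h=n^{-1/(d+9)}$, so the rate claimed in \cite{CGW} is $O_P(h^2)$. Both satisfy the hypotheses of \cite[Theorem 4]{CGW} on a region $\K$ that has $\cR$ in its interior.

\textbf{Example 1.} For $d=2$ there is an $f\in\BC^3$ such that $d_H(\hat\cR_n,\cR)\ge ch^{3/2}$ with probability tending to one.

\textbf{Example 2.} For each $d\ge2$ there is an infinitely differentiable $f$ for which $\hat\cR_n$ is inconsistent. For $d\le3$ the example has $b_2>0$. For $d\ge4$ it has $b_2<0$, and $\K$ may be taken to contain a mode.

\section{Conclusion}

Stability of ridges follows from the Lipschitz bound \eqref{eq:lip}, one Jacobian and one fixed point. The estimator enters only through the uniform errors of its gradient and Hessian, so \eqref{eq:stab} applies to any twice continuously differentiable estimator. Our constants come from compactness, and we have not tried to make them explicit.

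\appendix

\section{Proof for Theorems 1 and 2}

{\sc Proof.} \textbf{Step 1: bias.} Conditioning on $X$ gives $f_h(x)=\int K(z)f(x-hz)\,dz$. Thus, for $|\alpha|\le2$,
\[
f_h^{(\alpha)}(x)-f^{(\alpha)}(x)=\int K(z)\bigl(f^{(\alpha)}(x-hz)-f^{(\alpha)}(x)\bigr)\,dz.
\]
This is $O(h)$ uniformly in $x$, since $f^{(\alpha)}$ is Lipschitz. If $f\in\BC^{|\alpha|+2}$ it is $O(h^2)$, by Taylor's formula and $\int zK(z)\,dz=0$.

\textbf{Step 2: variance.} Let $\xi_i(x)=Y_iK^{(\alpha)}((x-X_i)/h)$ and $U(x)=n^{-1}\sum_i(\xi_i(x)-\E\xi_i(x))$. Then
\[
\hat f_n^{(\alpha)}-f_h^{(\alpha)}=h^{-d-|\alpha|}U,\qquad |\xi_i|\le C,\qquad
\E\xi_i^2\le Ch^d\int (K^{(\alpha)})^2.
\]
For $|\alpha|=1$, the variance of $\hat f_n^{(\alpha)}(x)$ is therefore at most $C/(nh^{d+2})$. Chebyshev's inequality and Step~1 prove Theorem~\ref{thm:point}.

\textbf{Step 3: uniformity.} Bernstein's inequality states that the mean of $n$ independent centered variables, each bounded by $b$ and of variance at most $\sigma^2$, exceeds $t$ in absolute value with probability at most $2\exp\{-nt^2/(2\sigma^2+2bt/3)\}$. Put $\tau=\sqrt{h^d\log n/n}$. The condition $nh^d\ge\log n$ gives $1/n\le\tau\le h^d\le h$. Hence, for a large constant $A$,
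\[
\bP(|U(x)|>A\tau)\le2\exp\left(-\frac{A^2\log n}{C(1+A)}\right)\le2n^{-2d-1}.
\]
Take an $n^{-2}$-net of $\K$ with $O(n^{2d})$ points. With probability at least $1-C/n$, we have $|U|\le A\tau$ on the net. The function $U$ is Lipschitz with constant $C/h\le Cn$, so on this event $\sup_\K|U|\le A\tau+C/n\le C\tau$. Multiplying by $h^{-d-|\alpha|}\le h^{-d-2}$ proves Theorem~\ref{thm:unif}. $\Box$

\section{Proof for Theorem 3}

{\sc Proof.} Let $\phi$ be $C^2$ and $\eps=\norm{\phi-f}_*$. For $a\in\cM$, choose $c>0$ and a closed ball $B\subset\K$, of center $a$ and radius $\rho$, on which $\lambda_1\le-2c$. If $\eps<\min(c,c\rho)$, then $\lambda_1^\phi\le-c$ on $B$. Integrating $H_\phi$ along the segment from $a$ to $x\in B$ gives
\begin{equation}
(x-a)^Tg_\phi(x)\le\norm{x-a}\bigl(\norm{g_\phi(a)}-c\norm{x-a}\bigr).
\label{eq:mode}
\end{equation}
Since $\norm{g_\phi(a)}\le\eps<c\rho$, this is negative on the boundary of $B$. So $\phi$ attains its maximum over $B$ at an interior point, which is a mode. By strict concavity it is the only one in $B$, and by \eqref{eq:mode} it lies within $\norm{g_\phi(a)}/c$ of $a$.

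By (A2), $\cM=\{x\in\K:g=0,\ \lambda_1\le0\}$. This set is compact and its points are isolated, so it is finite. On the compact set left after removing the open balls from $\K$, the continuous function $\max(\norm g,\lambda_1)$ is positive, and so bounded away from zero. At a mode of $\phi$ it is at most $\eps$. For small $\eps$, all modes of $\phi$ therefore lie in the balls, and
\[
d_H(\mode(\phi),\cM)\le C\max_{a\in\cM}\norm{g_\phi(a)}.
\]
Take $\phi=\hat f_n$ and apply Theorem~\ref{thm:point} at the finitely many points of $\cM$. $\Box$

\section{Proof for Theorem 4}

{\sc Proof.} Let $\eps=\norm{\phi-f}_*$, and let $\psi$ stand for either $f$ or $\phi$. Fix $a\in\cR$, freeze $v=v_1(a)$ and $V=V(a)$, and define the continuous map
\[
F_\psi=V^TW_\psi:\ \K\to\R^{d-1}.
\]
By \eqref{eq:lip}, $\norm{F_\psi-F_f}\le L\eps$.

\textbf{Step 1: near $a$, every zero of $F_\psi$ is a ridge point of $\psi$.} At $a$ we have $\lambda_2<\min(0,v^THv)$. By continuity and Weyl's inequality, there is a closed ball $B\subset\K$, of center $a$ and radius $2\rho$, on which
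\[
\lambda_2^\psi<\min(0,\,v^TH_\psi v)
\]
whenever $\eps$ is small. Suppose that $F_\psi(x)=0$ with $x\in B$. Then $W_\psi(x)$ is a multiple of $v$. By its definition, it is also orthogonal to the top eigenvector of $H_\psi(x)$. If it were non-zero, $v$ would be orthogonal to that eigenvector, which would force $v^TH_\psi(x)v\le\lambda_2^\psi(x)$. So $W_\psi(x)=0$ and $x\in\ridge(\psi)$.

\textbf{Step 2: the derivative of $F_f$ at $a$ is surjective.} On $B$, the eigenvalue $\lambda_1$ is a simple root of the characteristic polynomial of $H$, so $\lambda_1$ and $F_f$ are $C^1$. In the product rule at $a$, the term containing $\nabla\lambda_1$ vanishes because $V^Tg(a)=0$. With everything evaluated at $a$, this leaves
\[
DF_f(a)=V^TA,\qquad A=(H-\lambda_1I)H+\sum_k g_k\,\partial_kH.
\]
For a unit vector $u\perp v$,
\[
u^TAu=\sum_{j\ge2}(\lambda_1-\lambda_j)|\lambda_j|\,(u^Tv_j)^2+\sum_{i,j,k}(\partial_i\partial_j\partial_kf)\,u_iu_jg_k.
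\]
The first sum exceeds $\beta|b_1|\ge\beta^2$. In the second sum, symmetry lets us replace $u\otimes u\otimes g$ by the average of $u\otimes u\otimes g$, $u\otimes g\otimes u$ and $g\otimes u\otimes u$. These three tensors are orthogonal because $u\perp g$, so their average has norm $\norm g/\sqrt3$. By Cauchy--Schwarz and \eqref{eq:R1}, the second sum has absolute value at most
\[
d^{3/2}\max_{|\alpha|=3}|f^{(\alpha)}|\cdot\norm g/\sqrt3<\beta^2.
\]
Thus $V^TAV$ is positive definite, and $S=V(V^TAV)^{-1}$ satisfies $DF_f(a)S=I$. Shrink $\rho$ so that $\norm{I-DF_f\,S}\le1/2$ on $B$.

\textbf{Step 3: a point of either ridge is close to both.} Let $x\in\cR\cup\ridge(\phi)$ with $\norm{x-a}<\rho$. In either case $\norm{F_f(x)}\le L\eps$. Put $r=4L\eps$, and take $\eps$ so small that $\norm Sr\le\rho$. For $z\in\R^{d-1}$ with $\norm z\le r$, the mean value inequality gives
\[
\norm{z-F_\psi(x+Sz)}\le\norm{z-F_f(x+Sz)+F_f(x)}+2L\eps\le\frac r2+2L\eps=r.
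\]
Brouwer's theorem states that a continuous map of a closed Euclidean ball into itself has a fixed point. At a fixed point of $z\mapsto z-F_\psi(x+Sz)$ we have $F_\psi(x+Sz)=0$. By Step~1, $x$ is within $4L\norm S\eps$ of $\ridge(\psi)$. This holds for both $\psi=f$ and $\psi=\phi$.

\textbf{Step 4: conclusion.} By (R2), the compact set
\[
\cZ(f)=\{x\in\K:\ W_f(x)=0,\ \lambda_2(x)\le0\}
\]
lies in $\cR\oplus\delta$, so by (R1) it equals $\cR$. Cover it by finitely many of the open balls $\{\norm{x-a}<\rho\}$. On the rest of $\K$, the continuous function $\max(\norm{W_f},\lambda_2)$ is positive, and so bounded away from zero. On $\ridge(\phi)$ it is at most $L\eps$. For small $\eps$, the balls therefore cover both ridges, and Step~3 proves \eqref{eq:stab}.

Finally take $\phi=\hat f_n$. For those $n$ with $nh^d\ge\log n$, the rate follows from \eqref{eq:stab} and Theorems~\ref{thm:point} and~\ref{thm:unif}. For all other $n$ we have $\log n/(nh^{d+4})>1$, and the bound $d_H(\hat\cR_n,\cR)\le C\eps_0$ suffices. $\Box$

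\section{Construction of the Examples}

We specify $f$ near $\K$ and extend it by a smooth cutoff. The result is a GDF: take a smooth, compactly supported density $p$ that is positive on the support of $f$, and let $Y=f(X)/p(X)$. With $h=n^{-1/(d+9)}$, Theorem~\ref{thm:unif} and \eqref{eq:lip}, applied with $f_h$ in place of $f$, give
\begin{equation}
\sup_\K\norm{W_{\hat f_n}-W_{f_h}}=o_P(h^2).
\label{eq:noise}
\end{equation}
For the Gaussian kernel, Steps 2 and 3 of Appendix~A apply to all $|\alpha|\le3$ on any compact set, and the tails of $\hat f_n$ are negligible. Since $nh^{d+6}/\log n\to\infty$ and each $f^{(\alpha)}$ is uniformly continuous, $\hat f_n$ converges to $f$ in probability, uniformly with three derivatives, as \cite{CGW} requires.

In this appendix, \eqref{eq:R1} is taken with the original constant $2\sqrt d$. To verify (R1--2), it is enough to check \eqref{eq:R1} on $\cZ(f)$. Indeed, $\cR=\cZ(f)$ is then compact, and \eqref{eq:R1} extends to some $\cR\oplus\delta$. If (R2) failed for all $G_0,G_1$, then compactness and the bound $\norm{W_f}\le2\norm H\norm{VV^Tg}$ would give a point of $\cZ(f)$ at distance at least $\delta$ from $\cR$.

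\subsection{Example 1: Three Derivatives}

Let $\K=\{x\in\R^2:3/4\le\norm x\le5/4\}$ and $f_0(x)=1-(\norm x-1)^2/2$. The Hessian of $f_0$ has radial eigenvalue $-1$ and tangential eigenvalue $1/\norm x-1$. So $\cZ(f_0)$ is the unit circle. The gradient vanishes there, and \eqref{eq:R1} holds with $b_1=-0.995$ and $b_2=-0.005$. By \eqref{eq:lip} and continuity, for every $f$ sufficiently $C^3$-close to $f_0$, the set $\cZ(f)$ lies near the circle and \eqref{eq:R1} holds on it.

Let $a=(0,1)$. Let $\chi$ be a smooth function with values in $[0,1]$, equal to $1$ near $0$ and to $0$ beyond $1/8$. Set
\[
f(x)=f_0(x)+\eta x_1+\eta'\zeta(x-a),\qquad \zeta(y)=\chi(\norm y)\,y_1y_2\norm y^{3/2}.
\]
The function $\zeta$ is $C^3$, and its derivatives through order three vanish at $0$. Choose $\eta>0$ small and then $\eta'>0$ smaller. The only critical points of $f$ in $\K$ are $(\eta\pm1,0)$. Both are non-degenerate, and $(\eta+1,0)$ is a mode. Also $g(a)=(\eta,0)$ and $H(a)=\mathrm{diag}(0,-1)$, so $a\in\cR$.

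The gradient of $f$ and the Hessian of its smooth part have bias $O(h^2)$. Since $\partial_1\partial_2K(z)=z_1z_2K(z)$,
\[
\partial_1\partial_2f_h(a)=\eta'h^{3/2}\int\chi(h\norm z)\,z_1^2z_2^2\norm z^{3/2}K(z)\,dz+O(h^2)\ge ch^{3/2}.
\]
The second coordinate of $W_{f_h}(a)$ is $\eta\,\partial_1\partial_2f_h(a)+O(h^2)$, so it is also at least a constant times $h^{3/2}$. The third derivatives of $f_h$ are bounded uniformly in $h$, so $W_{f_h}$ is Lipschitz uniformly in $h$. By \eqref{eq:noise}, with probability tending to one, $W_{\hat f_n}$ has no zero within $ch^{3/2}$ of $a$.

\subsection{Example 2: The Constant and the Sign of $b_2$}

Let $k=\lceil d/2\rceil$ and $l=\lfloor d/2\rfloor$. Put
\[
y_1=\frac{x_1+\cdots+x_k}{\sqrt k},\quad y_2=\frac{x_{k+1}+\cdots+x_d}{\sqrt l},\quad
s=\frac{y_1+3y_2}{\sqrt{10}},\quad t=\frac{3y_1-y_2}{\sqrt{10}}.
\]
Complete $(s,t)$ to orthonormal coordinates $(s,t,w)$ on $\R^d$, and let $r^2=s^2+t^2$. Consider the cubic
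\[
q=\frac{s^3}{14}-\frac{st^2}2+\frac{2t^3}{63}
=-\frac{10^{3/2}}{280}\left(y_1^3+3y_1^2y_2-3y_1y_2^2-\frac{y_2^3}9\right).
\]
The second expression shows that its third partial derivatives in $x$ are at most $0.68/(l\sqrt k)$ in absolute value. Take $m=1$ if $d\ge4$, and $m=2$ if $d\le3$. Near a small closed ball $\K$ about the origin, let
\[
f=1+s+\frac{m-1}2s^2-\frac{t^2+\norm w^2}2+mq+N(s^3t+st^3).
\]

\emph{The ridge is a single point.} With subscripts denoting partial derivatives,
\begin{align*}
f_{st}&=-mt+3Nr^2, & f_s&=1+(m-1)s+O(r^2),\\
f_{tt}-\lambda_1&=-m+m(q_{tt}-q_{ss})+O(r^2), & f_t&=-t+mq_t+O(r^3).
\end{align*}
The $t$-component of $W_f$ is therefore
\[
W_f^{(t)}=f_{st}f_s+(f_{tt}-\lambda_1)f_t=3Nr^2+Q(s,t)+O(r^3),
\]
where the quadratic form $Q$ does not depend on $N$. Fix $N\ge1$ large and then $\K$ small, so that $W_f^{(t)}\ge r^2$ and $f$ has no critical point in $\K$. The $w$-component of $W_f$ is $(1+\lambda_1)w$, and $W_f(0)=0$. Hence $\cZ(f)=\cR=\{0\}$.

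\emph{The hypotheses hold.} At the origin, $\norm g=1$, $\lambda_1=m-1$ and $\lambda_2=-1$. Take $b_1=-0.995$ and $b_2=m-1.005$. Then \eqref{eq:R1} follows from
\[
\frac{0.68\,m}{l\sqrt k}<\frac{(m-0.01)^2}{2\sqrt d}.
\]
For $d=2,3$ this is a direct check. For $d\ge4$ it holds because $l\sqrt k\ge\sqrt{2d}$ and $0.68\sqrt2<0.99^2$.

\emph{Smoothing removes the ridge.} We have $\norm{f_h-f-h^2\Delta f/2}_*=O(h^4)$, and on $\K$,
\[
\Delta f=\text{constant}+m\left(\frac{4t}{21}-\frac{4s}7\right)+12Nst.
\]
Substituting, and using $f_{st},f_t=O(r)$ and Weyl's inequality, we get
\[
W_{f_h}^{(t)}=W_f^{(t)}+\left(6N-\frac{2m^2}{21}\right)h^2+O(h^2r+h^4).
\]
For small $\K$ and $h$, this is at least $h^2$ throughout $\K$. By \eqref{eq:noise}, $\hat\cR_n$ is empty with probability tending to one.

To include a mode when $d\ge4$, add to $\K$ a distant translate of the product of the annulus of Example~1 with a closed ball. There, let $f$ be the corresponding translate of $f_0(x_1,x_2)+\eta x_1-(x_3^2+\cdots+x_d^2)/2$. As in Example~1, the hypotheses hold on this piece with the same $b_1$ and $b_2$. With probability tending to one, $\hat\cR_n$ still misses a fixed ball about the ridge point $0$.

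\end{document}
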